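# The Exact Asymptotic Value of Lookahead for a Ramp-Constrained Generator

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A generator that backs up a renewable source can change its output only gradually, so a good schedule depends on forecasts. Narayanaswamy, Garg and Jayram showed that an exact forecast of the next $L$ slots gives per-slot regret $O(\log L/L)$ against the offline optimum. Later work reduced this to $O(1/L)$. We determine the optimal per-slot regret $V_L$ in their single-generator model up to a bounded shift in $L$.

The generator has cost $a\theta^2+b\theta+c$ with $a\ge0$, capacity $D$ and ramp limit $R<D$, and market prices lie in a known interval. With $\Delta=\lceil D/R\rceil$ and an explicit function $\Psi$, we prove
$$\Psi(L+\Delta+2)\le V_L\le\Psi\big(L+1-\Delta(\Delta+1)/2\big)\qquad\text{for }L\ge\Delta(\Delta+1)/2 .$$
Hence $L^2V_L\to\Gamma^2/(16a)$ if $a>0$, and $LV_L\to\Gamma(D-R)/4$ if $a=0$, where $\Gamma$ is an explicit price margin. The upper bound comes from a deterministic algorithm, and the lower bound holds for all randomized algorithms. When $a>0$, the same algorithm stays within $(\Gamma/(4a)+o(1))/L$ of the offline optimal output in every slot. This constant is also optimal.

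**Categories and Subject Descriptors:** G.1.6 [Optimization]: Convex programming

**General Terms:** Generator scheduling, Ramping constraints, Lookahead, Minimax regret

## 1. INTRODUCTION

A microgrid with much wind power covers a fluctuating net load with a local generator and with trades on the spot market. Ramping constraints tie each generation decision to later ones, and wind can be predicted only over a limited window. An operator who considers paying for a longer window needs to know what it will save.

Narayanaswamy, Garg and Jayram [8] studied this question in the adversarial model. They extended the discounting algorithm of Jayram et al. [4] to ramping constraints. For a fixed generator, their Theorem 5 and its proof bound the per-slot regret with lookahead $L$ by $O(\log L/L)$. Three questions follow. (i) What is the smallest regret that any algorithm can achieve, including its constant? (ii) Which properties of the generator and the market determine it? (iii) Can an optimal algorithm also stay close to the offline schedule in every slot?

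We answer these questions for one generator with exact forecasts and prices in a known interval, when the window is long compared with the ramping time.

- We give a deterministic algorithm with per-slot regret at most $\Psi(L-K)$ for $L>K=\Delta(\Delta+1)/2-1$ (Theorem 4). Here
$$\Psi(n)=\tfrac14\max_{0\le w\le D-R}\big(\Gamma w/n-aw^2\big),$$
and $\Gamma$ is the price margin defined in (4).
- We show that no algorithm, even a randomized one, has long-run per-slot regret below $\Psi(L+\Delta+2)$ (Theorem 6). This fixes the leading constant for both quadratic and linear costs (Corollary 7).
- For $a>0$, we show that our algorithm's output is always within $\Gamma/(4a(L-K))$ of the offline optimum. This is optimal as $L\to\infty$ (Theorems 5 and 8).

### 1.1 Need for sharp bounds on the value of lookahead

The closest later work is that of Badiei, Li and Wierman [1] on online convex optimization with ramp constraints. They bound the per-slot regret of Averaging Fixed Horizon Control by $O(1/L)$, and show that it is asymptotically optimal within a class of "forward looking" algorithms. This is the best published worst-case guarantee we know for the model of [8]. Shi, Lin and Fahmy [9] study competitive ratios under ramp constraints, which is a different measure.

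Regret that decays exponentially in $L$ is known for strongly convex costs when ramping is penalized quadratically rather than constrained [5]. It is also known for constrained model predictive control under regularity assumptions on the active constraints [7]. Theorem 6 rules out such decay in the present model whenever $\Gamma>0$.

A bound with an unspecified constant determines the required lookahead only up to a factor. Ours determine it up to a number of slots that depends only on $\Delta$. To our knowledge, the leading constant had not been found before.

## 2. RESEARCH METHODOLOGY AND CONTRIBUTIONS

Our algorithm does not optimize a discounted or truncated objective. It maintains a generation level together with a Lagrange multiplier for the ramping constraint. The pair satisfies complementary slackness exactly, and satisfies stationarity with an error of at most $\rho$ per slot. Weak duality then bounds the regret by $\rho T$.

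The difficulty is to continue such a pair without knowing the future. We test each candidate pair by running two trajectories through the visible window. One uses the whole tolerance $\rho$ to push upward, and the other uses it to push downward. The candidate is accepted if the first leaves the relevant range at the top and the second leaves it at the bottom. Our main technical step is to show that an acceptable candidate always exists, with essentially the smallest possible $\rho$. This reduces to counting how often two trajectories with different multipliers can turn around together.

Several ingredients are borrowed. Cruise, Flatley, Gibbens and Zachary [3] solve a storage problem by classifying trial multipliers according to the boundary that their trajectories hit first. Their method is exact and uses a data-dependent horizon. We add a tolerance in order to work with a fixed horizon. The tolerance is a form of the $\varepsilon$-subgradient of Brøndsted and Rockafellar [2], and the existence argument is the usual connectedness argument of shooting methods. Lemma 1 describes the offline optimum by backward projection, as in [6].

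Section 3 describes the model. Section 4 presents the algorithm and its guarantees, Section 5 proves the matching lower bounds, and Section 6 concludes. The appendices contain two technical proofs.

## 3. MODEL DESCRIPTION

We use the model of [8]. The generator has production cost $g(\theta)=a\theta^2+b\theta+c$ with $a\ge0$, capacity $D$, and ramp limit $R$ with $0<R<D$. (If $R\ge D$, the slots decouple.) Put $\Delta=\lceil D/R\rceil\ge2$. Given $\theta_0\in[0,D]$, a schedule $\theta_1,\dots,\theta_T$ is *feasible* if $\theta_t\in[0,D]$ and $|\theta_t-\theta_{t-1}|\le R$ for all $t$.

With net load $x_t$, the cost in slot $t$ is
$$C_t(\theta)=g(\theta)+\lambda_t^{buy}(x_t-\theta)^+-\lambda_t^{sell}(\theta-x_t)^+ ,\tag{1}$$
where $\lambda_{\min}\le\lambda_t^{sell}\le\lambda_t^{buy}\le\lambda_{\max}$. The generator parameters and the two price bounds are known. An *instance* consists of $\theta_0$, the loads and the prices.

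An algorithm with lookahead $L$ chooses $\theta_t$ after seeing $\theta_0$ and the data of slots $1,\dots,\min(t+L,T)$. It learns $T$ when slot $T$ enters its window, and its schedule must be feasible. Its regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T\big(C_t(\theta_t)-C_t(\theta_t^*)\big),$$
where $\theta^*$ is an optimal feasible schedule. The optimal per-slot regret is
$$V_L=\limsup_{T\to\infty}\ \frac1T\ \inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E[\mathrm{Reg}_T],$$
with randomized algorithms allowed.

## 4. GENERATOR SCHEDULING WITH LOOKAHEAD: THE SHOOTING ALGORITHM

### 4.1 Interpreting the cost function

For $0\le x<y\le D$, write $C_t[x,y]=(C_t(y)-C_t(x))/(y-x)$. Our upper bounds use only two properties of (1):
$$C_t(\theta)-a\theta^2\ \text{ is convex and continuous on }[0,D],\tag{2}$$
$$g'(x)-\lambda_{\max}\le C_t[x,y]\le g'(y)-\lambda_{\min}.\tag{3}$$

Suppose the generator alternates between the levels $z$ and $z+R$. Prices can exceed the marginal cost at the upper level by $\lambda_{\max}-g'(z+R)$. They can fall short of it at the lower level by $g'(z)-\lambda_{\min}$. The *price margin* is
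$$\Gamma=\Big(\max_{0\le z\le D-R}\min\{g'(z)-\lambda_{\min},\ \lambda_{\max}-g'(z+R)\}\Big)^+ .\tag{4}$$
The two terms in the minimum are monotone in $z$ and have a constant sum, so
$$\Gamma=\Big(\min\Big\{\frac{\lambda_{\max}-\lambda_{\min}}2-aR,\ \ g'(D-R)-\lambda_{\min},\ \ \lambda_{\max}-g'(R)\Big\}\Big)^+ .$$
For real $n>0$ let
$$\Psi(n)=\frac14\max_{0\le w\le D-R}\Big(\frac{\Gamma w}{n}-aw^2\Big).\tag{5}$$
This function is nonnegative and nonincreasing. If $a>0$, then $\Psi(n)\le\Gamma^2/(16an^2)$, with equality once $2an(D-R)\ge\Gamma$. If $a=0$, then $\Psi(n)=\Gamma(D-R)/(4n)$.

We first confine the offline optimum to a range that can be computed online. Let $F_t(\theta)$ be the least cost of slots $1,\dots,t$ over feasible schedules that end at $\theta$, with value $+\infty$ if there is none. This function is convex. Let $y_t$ be its smallest minimizer, and put
$$J_t=[\alpha_t,\beta_t],\qquad\alpha_t=\min(y_t,R),\qquad\beta_t=\max(y_t,D-R).$$
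The interval $J_t\subseteq[0,D]$ depends only on $\theta_0$ and slots $1,\dots,t$.

**Lemma 1.** *Each $J_t$ has length at most $D-R$, and some optimal schedule has $\theta_t^*\in J_t$ for all $t$.*

**Proof.** The length of $J_t$ is $\max\{0,\,y_t-R,\,D-R-y_t,\,D-2R\}\le D-R$.

By dynamic programming, we obtain an optimal schedule by setting $\theta_T^*=y_T$ and, going backward, letting $\theta_t^*$ minimize $F_t$ on $[\theta_{t+1}^*-R,\theta_{t+1}^*+R]$. By convexity we may take the point of this interval nearest to $y_t$. Since $\theta^*_{t+1}\in[0,D]$, that point lies between $\min(y_t,R)$ and $\max(y_t,D-R)$. □

From now on $\theta^*$ denotes this schedule. Fix a tolerance $\rho\ge0$. For $\theta\in[0,D]$ define
$$u_t(\theta)=\inf_{y\in J_t,\ y>\theta}\Big(C_t[\theta,y]+\frac{\rho}{y-\theta}\Big),\qquad
\ell_t(\theta)=\sup_{y\in J_t,\ y<\theta}\Big(C_t[y,\theta]-\frac{\rho}{\theta-y}\Big),$$
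with $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$. Convexity gives $\ell_t\le u_t$. By definition, every real $v\in[\ell_t(\theta),u_t(\theta)]$ satisfies
$$C_t(\theta)-C_t(y)\le\rho+v(\theta-y)\qquad\text{for all }y\in J_t.\tag{6}$$

**Lemma 2.** *(a) On $[0,\beta_t)$, the function $u_t$ is finite, nondecreasing and right-continuous, and $u_t(\theta)\ge g'(\theta)-\lambda_{\max}$. On $(\alpha_t,D]$, the function $\ell_t$ is finite, nondecreasing and left-continuous, and $\ell_t(\theta)\le g'(\theta)-\lambda_{\min}$.*

*(b) If $\rho=\Psi(\nu)$ and $\alpha_t<\theta'\le\theta<\beta_t$, then*
$$u_t(\theta)-\ell_t(\theta')\ge\Gamma/\nu+2a(\theta-\theta').$$

**Proof.** (a) The inequalities follow from (3), and finiteness follows by taking $y=\beta_t$ or $y=\alpha_t$. For fixed $y$, the expression defining $u_t$ is continuous and nondecreasing in $\theta<y$. The set of allowed $y$ shrinks as $\theta$ grows. So $u_t$ is nondecreasing and upper semicontinuous, and hence right-continuous. The argument for $\ell_t$ is symmetric.

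(b) Take $y'<\theta'$ and $y>\theta$ in $J_t$, and put $w=(y-\theta)+(\theta'-y')$. Then $0<w\le D-R$ by Lemma 1. By (2),
$$C_t[\theta,y]-C_t[y',\theta']\ge aw+2a(\theta-\theta').$$
Also $\rho/(y-\theta)+\rho/(\theta'-y')\ge4\rho/w$, and $4\rho/w\ge\Gamma/\nu-aw$ by (5). Add these inequalities and take the infimum over $y$ and $y'$. □

### 4.2 Online generation optimization

A *state* is a pair $(\theta,\mu)\in\mathbb R^2$, consisting of a level and a multiplier. A *move* from level $\theta$ is a state $(\theta+d,\mu')$ with
$$|d|\le R,\qquad\mu'd=|\mu'|R.\tag{7}$$
Thus a positive multiplier forces a full ramp up, a negative one forces a full ramp down, and a zero multiplier allows any step. The moves from $\theta$ form a connected staircase curve.

If $(\theta,\mu)$ is a state at slot $t$ with $\theta\in[0,D]$, its *successors* are the moves from $\theta$ that satisfy
$$\ell_t(\theta)\le\mu'-\mu\le u_t(\theta).\tag{8}$$
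They form a nonempty connected piece of the staircase.

From any state we run two extreme trajectories. Suppose a trajectory is in state $(\theta,\mu)$ at slot $s$.

- The **upper shot** stops and *succeeds* if $\theta\ge\beta_s$, and stops and *fails* if $\theta<0$. Otherwise it computes $\mu'=\mu+u_s(\theta)$. If $s=T$, it stops, and succeeds exactly when $\mu'\ge0$. If $s<T$, it goes to $(\theta+R,\mu')$ when $\mu'\ge0$, and to $(\theta-R,\mu')$ otherwise.
- The **lower shot** stops and *succeeds* if $\theta\le\alpha_s$, and stops and *fails* if $\theta>D$. Otherwise it computes $\mu'=\mu+\ell_s(\theta)$. If $s=T$, it stops, and succeeds exactly when $\mu'\le0$. If $s<T$, it goes to $(\theta-R,\mu')$ when $\mu'\le0$, and to $(\theta+R,\mu')$ otherwise.

A state at slot $t$ is *high* if its upper shot succeeds by slot $\min(t+L,T)$, and *low* if its lower shot does. It is *safe* if it is both high and low. These properties depend only on the data visible at slot $t$. A safe state has its level in $[0,D]$.

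**Algorithm SHOOT($\rho$).** At slot 1, choose a safe move $(\theta_1,\mu_1)$ from $\theta_0$. At each later slot, choose a safe successor $(\theta_t,\mu_t)$ of $(\theta_{t-1},\mu_{t-1})$. Generate $\theta_t$. Any fixed rule may be used to choose among safe states.

Call $\rho$ *sufficient* for $L$ if $L\ge\Delta$ and, on every instance, every state at every slot is high or low. The following lemma is proved in Appendix B.

**Lemma 3.** *The tolerance $\rho$ is sufficient for $L$ in each of the following cases.*

*(a) $L>K$ and $\rho=\Psi(L-K)$, where $K=\Delta(\Delta+1)/2-1$.*

*(b) $L>K_k$ and $\rho=\Psi((L-K_k)/k)$, where $k\ge1$ is an integer and*
$$K_k=\Big\lfloor\frac{\Delta-1}2+\frac{(\Delta-1+k)^2}{2k}\Big\rfloor .$$

*(c) $a>0$, $\Gamma>0$, $L>K'$ and $\rho=\Psi(L-K')$, where*
$$K'=3\Delta\big\lceil\kappa^{-1}\log_2(2\Delta)\big\rceil,\qquad\kappa=\min\{1,\sqrt{6aD/\Gamma}\}.$$

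**Theorem 4.** *If $\rho$ is sufficient for $L$, then SHOOT($\rho$) always finds a safe state, its schedule is feasible, and $\mathrm{Reg}_T\le\rho T$. In particular, for $L>K$ and $\rho=\Psi(L-K)$, every instance of every length $T$ has*
$$\mathrm{Reg}_T\le T\,\Psi(L-K).$$

**Proof.** We first show that the algorithm never gets stuck. Any state with $\theta\ge0$ and $\mu\ge\Delta(\lambda_{\max}-b)^+$ is high. Indeed, by Lemma 2(a) the multiplier of its upper shot stays nonnegative for $\Delta$ updates, so the shot rises and succeeds within $\Delta\le L$ steps. Symmetrically, any state with $\theta\le D$ and sufficiently negative $\mu$ is low. So the candidates at slot 1 include a high state and a low state.

Now let $(\theta_t,\mu_t)$ be safe, with $t<T$. If $\theta_t<\beta_t$, the next state of its upper shot is a successor, and it is high because the rest of that shot succeeds. If $\theta_t\ge\beta_t$, then $u_t(\theta_t)=+\infty$, so $(\theta_t+R,\mu')$ is a high successor for all large $\mu'$. Symmetrically, there is a low successor.

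At every slot, therefore, the candidates form a connected set that meets both the high states and the low states. These two sets are closed (Lemma 9 in Appendix A), and together they cover the plane. Hence some candidate lies in both. Feasibility follows from (7) and safety.

Safety at slot $T$ implies $\mu_T+\ell_T(\theta_T)\le0\le\mu_T+u_T(\theta_T)$. So (8) also holds at $t=T$ with $\mu_{T+1}=0$. Put $e_t=\theta_t-\theta_t^*$, with $e_0=0$. By (6), Lemma 1 and summation by parts,
$$\mathrm{Reg}_T\le\rho T+\sum_{t=1}^T(\mu_{t+1}-\mu_t)e_t=\rho T-\sum_{t=1}^T\mu_t(e_t-e_{t-1}).$$
By (7), $\mu_t(e_t-e_{t-1})=|\mu_t|R-\mu_t(\theta_t^*-\theta_{t-1}^*)\ge0$. The bound follows. □

The guarantee has no additive constant. If $\Gamma=0$, it says that lookahead $K+1$ gives an exactly optimal schedule.

### 4.3 Slow generators

Parts (b) and (c) of Lemma 3 help when $\Delta$ is large. With $k=\Delta-1$, part (b) gives a guarantee as soon as $L>5(\Delta-1)/2$, at the price of a larger constant. Part (c) keeps the optimal constant, and reduces the shift from $O(\Delta^2)$ to $O(\Delta\log\Delta)$ when $aD/\Gamma$ is bounded away from zero.

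### 4.4 Tracking the offline schedule

Small average regret still allows large errors in a few slots. SHOOT makes no such errors.

**Theorem 5.** *Let $a>0$ and let $\rho$ be sufficient for $L$. Then SHOOT($\rho$) satisfies $|\theta_t-\theta_t^*|\le\sqrt{\rho/a}$ for every $t$. In particular, for $L>K$ and $\rho=\Psi(L-K)$,*
$$\max_t|\theta_t-\theta_t^*|\le\frac{\Gamma}{4a(L-K)} .$$

**Proof.** Keep the notation $e_t$ and $\mu_{T+1}=0$. Suppose $I=\{p,\dots,q\}$ is a maximal interval of slots on which $e_t>\sqrt{\rho/a}$.

Since $e_p>e_{p-1}$, we have $\theta_p-\theta_{p-1}>-R$ and $\theta_p^*-\theta_{p-1}^*<R$. The first inequality gives $\mu_p\ge0$. If $q<T$, then $e_{q+1}<e_q$, so $\theta_{q+1}-\theta_q<R$ and $\theta_{q+1}^*-\theta_q^*>-R$. Thus $\mu_{q+1}\le0$, which also holds if $q=T$.

We also have $\theta_t^*<D$ on $I$. So raising $\theta^*$ by a small constant on $I$ keeps it feasible. Optimality then gives $\sum_{t\in I}C_t'(\theta_t^*+)\ge0$, where $C_t'(\cdot+)$ is the right derivative. For $t\in I$, (8), Lemma 1 and (2) give
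$$\mu_{t+1}-\mu_t\ \ge\ C_t[\theta_t^*,\theta_t]-\frac\rho{e_t}\ \ge\ C_t'(\theta_t^*+)+ae_t-\frac\rho{e_t}\ >\ C_t'(\theta_t^*+).$$
Summing over $I$ yields $\mu_{q+1}-\mu_p>0$, a contradiction. The bound on $-e_t$ is symmetric. □

## 5. LIMITS OF GENERATOR SCHEDULING WITH LOOKAHEAD

### 5.1 Regret

The adversary makes the generator alternate at full ramp for longer than the window. The generator must choose the level of this oscillation at its start, but the best level depends on a load that it cannot yet see.

Assume $\Gamma>0$. Fix $\delta\in[0,(D-R)/2]$ such that $\gamma:=\Gamma-2a\delta\ge0$. Let $z$ be the point of $[\delta,D-R-\delta]$ nearest to a maximizer in (4). It lies within $\delta$ of that maximizer, so
$$\lambda_{\min}\le g'(z)-\gamma,\qquad g'(z+R)+\gamma\le\lambda_{\max}.\tag{9}$$
Let $M$ be the odd number in $\{L+2,L+3\}$. A *chain* with sign $\xi\in\{-1,1\}$ consists of $M$ slots. We also use *buffer* slots. Each slot has a reference level $r$ and a slope $v$, and its cost satisfies
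$$C(r+e)-C(r)=ve+ae^2.\tag{10}$$

| Slot | $r$ | $v$ |
|---|---|---|
| buffer | $z$ | $0$ |
| chain position $1$ | $z$ | $\gamma/2$ |
| even chain position | $z+R$ | $-\gamma$ |
| odd chain position $i$, $1<i<M$ | $z$ | $\gamma$ |
| chain position $M$ | $z$ | $\gamma(1-\xi)/2$ |

These costs have the form (1). At position $M$, take $\lambda^{buy}=g'(z)$ and $\lambda^{sell}=g'(z)-\gamma$, with load $D$ if $\xi=1$ and load $0$ if $\xi=-1$. In every other slot, take load $0$, $\lambda^{sell}=g'(r)-v$ and $\lambda^{buy}=\lambda_{\max}$. All these prices are allowed by (9), and none depends on $\xi$.

**Theorem 6.** *For every $L\ge0$, every $T$ and every randomized algorithm with lookahead $L$, some instance has*
$$\mathbb E[\mathrm{Reg}_T]\ge(T-L-\Delta)\,\Psi(L+\Delta+2).$$
*This holds even if $T$ and all prices are announced in advance.*

**Proof.** The claim is trivial if $\Gamma=0$ or $T\le L+\Delta$, so assume otherwise. An *episode* consists of $\Delta-2$ buffer slots followed by a chain. Its length is $N=M+\Delta-2\le L+\Delta+1$. Let $w$ attain the maximum defining $\Psi(N+1)$, and take $\delta=w/2$. That maximum is nonnegative, so $aw\le\Gamma$ and $\gamma=\Gamma-aw\ge0$.

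Start at $\theta_0=z$. Use $T\bmod N$ buffer slots followed by $\lfloor T/N\rfloor$ episodes with independent uniform signs. We compare both the algorithm and the optimum with the reference levels.

*The algorithm.* In a given chain, let $e_i$ be the algorithm's level minus the reference level at position $i$. The reference ramps at full speed, so feasibility gives
$$e_i\le e_{i-1}\quad\text{and}\quad e_i\le e_{i+1}\qquad\text{for even }i.\tag{11}$$
From the table,
$$\sum_{i=1}^Mv_ie_i=
\begin{cases}
-\frac\gamma2e_1+\gamma\sum_{i\text{ even}}(e_{i-1}-e_i)&\text{if }\xi=1,\\[2pt]
\ \ \frac\gamma2e_1+\gamma\sum_{i\text{ even}}(e_{i+1}-e_i)&\text{if }\xi=-1.
\end{cases}$$
In both cases the sum is at least $-\gamma\xi e_1/2$. Position $M$ is not visible from position 1, so $e_1$ is independent of $\xi$, and this lower bound has mean zero. In a buffer slot the reference level is optimal. By (10), the algorithm's expected total cost is at least that of the reference.

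*The optimum.* Consider the schedule that stays at $z$ before the first episode and uses $r_i+\xi\delta$ in each chain. Consecutive chains are separated by $\Delta-1$ steps, and $2\delta\le D-R\le(\Delta-1)R$. So this schedule can cross each buffer feasibly while staying within $\delta$ of $z$.

The slopes in a chain sum to $-\gamma\xi/2$. By (10), in each episode this schedule beats the reference by at least
$$\frac{\gamma\delta}2-aN\delta^2=\frac14\big(\Gamma w-a(N+1)w^2\big)=(N+1)\Psi(N+1).$$
Some choice of signs therefore gives expected regret at least $\lfloor T/N\rfloor N\,\Psi(N+1)$. Finally, $\lfloor T/N\rfloor N\ge T-L-\Delta$ and $\Psi(N+1)\ge\Psi(L+\Delta+2)$. □

Theorems 4 and 6 together give our main result.

**Corollary 7.** *For $L>K=\Delta(\Delta+1)/2-1$,*
$$\Psi(L+\Delta+2)\ \le\ V_L\ \le\ \Psi(L-K).$$
*Consequently, for a fixed generator and fixed price bounds,*
$$\lim_{L\to\infty}L^2V_L=\frac{\Gamma^2}{16a}\quad\text{if }a>0,\qquad\qquad\lim_{L\to\infty}LV_L=\frac{\Gamma(D-R)}4\quad\text{if }a=0.$$

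For example, a generator that needs two slots to ramp through its capacity has $\Psi(L+4)\le V_L\le\Psi(L-2)$ for all $L\ge3$.

The corollary also says how much lookahead to buy. Suppose $a,\Gamma>0$ and $0<\varepsilon\le a(D-R)^2/4$, and put $n=\Gamma/(4\sqrt{a\varepsilon})$. Then $\Psi(n)=\varepsilon$, so the least $L$ with $V_L\le\varepsilon$ lies between $n-\Delta-2$ and $\lceil n\rceil+K$.

### 5.2 Tracking error

**Theorem 8.** *Let $a,\Gamma>0$, and suppose $\Gamma/(a(4L+10))\le\min\{R,(D-R)/2\}$. For every randomized algorithm with lookahead $L$, some instance has*
$$\mathbb E|\theta_1-\theta_1^*|\ge\frac{\Gamma}{a(4L+14)} .$$

**Proof.** Use a single chain with $\theta_0=z$ and $\delta=\Gamma/(a(4M+2))$, so that $\gamma=4aM\delta$. By hypothesis the schedule $r_i+\xi\delta$ is feasible. We check that it is optimal.

The cost derivatives at this schedule are $v_i+\xi\gamma/(2M)$. Their partial sums $P_i$ satisfy $P_M=0$ and, for $i<M$,
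$$P_i=\frac\gamma2\Big((-1)^{i+1}+\frac{\xi i}M\Big).$$
So $P_i\ge0$ for odd $i$ and $P_i\le0$ for even $i$. Any feasible schedule differs from this one by a vector $e$ that satisfies (11). The derivative of the total cost in direction $e$ is $\sum_{i<M}P_i(e_i-e_{i+1})\ge0$. By strict convexity, the schedule is the unique optimum.

Thus $\theta_1^*=z+\xi\delta$, while the distribution of $\theta_1$ does not depend on $\xi$. For one of the two signs the expected error is at least $\delta$, and $M\le L+3$ gives the claim. □

## 6. CONCLUSIONS AND FUTURE WORK

We have determined the optimal per-slot regret of a ramp-constrained generator with exact lookahead, up to a shift in the window that depends only on the ramping time. One algorithm attains the optimal leading constant for regret and, when $a>0$, for the largest deviation from the offline schedule.

Several questions remain open. Our two bounds need not be close when $L$ is comparable to the shift. The lower bounds use time-varying prices that are known in advance, so the constant may be smaller when prices never change. SHOOT performs a one-dimensional search that we treat as exact, and we have not analysed it in finite precision. Finally, the proof uses the order of the real line, and does not cover several generators that share one imbalance cost.

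## APPENDIX

## A. AN ADDITIONAL LEMMA FOR SHOOTING

**Lemma 9.** *At every slot $t$, the set of high states and the set of low states are closed in $\mathbb R^2$.*

**Proof.** We treat high states; low states are symmetric. Order $\mathbb R^2$ coordinatewise. For $0\le\theta<\beta_s$, let $\Phi_s(\theta,\mu)=(\theta\pm R,\ \mu+u_s(\theta))$ be the update of the upper shot, with the plus sign exactly when $\mu+u_s(\theta)\ge0$. By Lemma 2(a), $\Phi_s$ is monotone and is continuous along decreasing sequences.

Let $h=\min(t+L,T)$. For $t\le s\le h$, let $H_s$ be the set of states at slot $s$ whose upper shot succeeds by slot $h$. Put $H_{h+1}=\{\mu\ge0\}$ if $h=T$, and $H_{h+1}=\emptyset$ otherwise. Then
$$H_s=\{\theta\ge\beta_s\}\ \cup\ \{0\le\theta<\beta_s,\ \Phi_s(\theta,\mu)\in H_{s+1}\}.$$
We show by backward induction that $H_s$ is closed and contains every state above any of its members. Both properties hold for $H_{h+1}$. The second passes from $H_{s+1}$ to $H_s$ because $\Phi_s$ is monotone.

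For the first, let $(\theta,\mu)$ lie in the closure of $H_s$. Then $\theta\ge0$, and $(\theta+\eta,\mu+\eta)\in H_s$ for every $\eta>0$. If $\theta\ge\beta_s$, we are done. Otherwise $\Phi_s(\theta+\eta,\mu+\eta)\in H_{s+1}$ for small $\eta$. Letting $\eta\downarrow0$ gives $\Phi_s(\theta,\mu)\in H_{s+1}$. □

## B. PROOF OF LEMMA 3

If a state is neither high nor low, both of its shots stay in range throughout the window. Their multipliers drift apart, and this forces their levels apart when they turn around. The capacity leaves room for only a bounded number of such turns.

In all three cases $L\ge\Delta$, because $K=K_1$, $K_k\ge2(\Delta-1)$ and $K'\ge3\Delta$. Write $\rho=\Psi(\nu)$. Suppose that some state at slot $t$ is neither high nor low. Denote its upper shot by $(\overline\theta_s,\overline\mu_s)$ and its lower shot by $(\underline\theta_s,\underline\mu_s)$. Put $m_s=\overline\mu_s-\underline\mu_s$, so that $m_t=0$.

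**Step 1: the shots stay ordered.** We claim that for $t\le s\le\min(t+L,T)$, both shots reach slot $s$, $m_s\ge0$, and
$$0\le\alpha_s<\underline\theta_s\le\overline\theta_s<\beta_s\le D.\tag{12}$$
Suppose both shots reach slot $s$ with $\underline\theta_s\le\overline\theta_s$ and $m_s\ge0$, as they do for $s=t$. Neither succeeds, so (12) holds and neither stops because of its level. Lemma 2(b) then gives
$$m_{s+1}\ge m_s+\Gamma/\nu+2a(\overline\theta_s-\underline\theta_s).\tag{13}$$
In particular $\overline\mu_{s+1}\ge\underline\mu_{s+1}$. So the step into slot $s+1$ has one of three types:

- *up*: $\underline\mu_{s+1}>0$, and both shots rise by $R$;
- *down*: $\overline\mu_{s+1}<0$, and both shots fall by $R$;
- *split*: $\underline\mu_{s+1}\le0\le\overline\mu_{s+1}$, and the upper shot rises while the lower shot falls.

Each type preserves the order of the levels, which proves the claim. If $T\le t+L$, then $\overline\mu_{T+1}\ge\underline\mu_{T+1}$ makes one of the shots succeed at slot $T$, a contradiction. So $T>t+L$.

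In any stretch of consecutive steps, delete the splits and divide the remaining steps into maximal *runs* of the same type. After $j$ splits, counted from slot $t$, the two levels differ by $2jR$. Suppose an up run of length $r$ begins at that point. The upper shot then ends the run at least $(2j+r)R$ above the level where the lower shot began it. A down run is symmetric. All levels lie in $(0,D)$, so
$$\#\text{splits}\le\frac{\Delta-1}2,\qquad\qquad r\le\Delta-1-2j.\tag{14}$$

**Step 2: turning forces splits.** Let $k\ge1$ be an integer, and consider a stretch of steps into slots at which $m_s\ge k\Gamma$. We claim that for any three consecutive runs in this stretch, at least $k$ splits occur between the end of the first and the start of the third.

Of the first two runs, one is up and one is down. Say the up run ends with the step into slot $s$, and is followed by $j$ splits and then a down step. Then $\overline\mu_s>m_s\ge k\Gamma$ and $\overline\mu_{s+j+1}<0$. The upper shot rises during the splits. So by Lemma 2(a), each of the $j+1$ intervening increments of $\overline\mu$ is at least $g'(\overline\theta_s)-\lambda_{\max}$. Hence
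$$k\Gamma<(j+1)\big(\lambda_{\max}-g'(\overline\theta_s)\big).\tag{15}$$
Say the down run ends with the step into slot $s'$, and is followed by $j'$ splits and then an up step. Symmetrically,
$$k\Gamma<(j'+1)\big(g'(\underline\theta_{s'})-\lambda_{\min}\big).\tag{16}$$

If $s<s'$, the lower shot falls at every step between these two slots. If $s'<s$, the upper shot rises at every step between them. Either way, $\underline\theta_{s'}+R\le\overline\theta_s$.

The two price differences in (15) and (16) are positive. By (4) with $z=\underline\theta_{s'}\in[0,D-R]$, the smaller of them is at most $\Gamma$. Therefore $k\Gamma<(\max(j,j')+1)\Gamma$. If $\Gamma=0$, this shows that three runs cannot occur. Otherwise it gives $\max(j,j')\ge k$, as claimed.

**Step 3: parts (a) and (b).** Part (a) is part (b) with $k=1$. Let $n=L-K_k$, so that $\nu=n/k$. By (13), $m_s\ge k\Gamma$ for $s\ge t+n$. Consider the $K_k+1$ steps into slots $t+n,\dots,t+L$. By Step 2, the $i$-th run among them begins after at least $k\lfloor(i-1)/2\rfloor$ splits. So (14) bounds the number of these steps by
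$$\frac{\Delta-1}2+2\sum_{q\ge0}(\Delta-1-2kq)^+ .$$
The summand is convex in $q$, so
$$\sum_{q\ge0}(\Delta-1-2kq)^+\le\int_{-1/2}^\infty(\Delta-1-2kx)^+\,dx=\frac{(\Delta-1+k)^2}{4k}.$$
Thus there are at most $K_k$ such steps, a contradiction.

**Step 4: part (c).** Now $\nu=L-K'$. Put $Q=\lceil\kappa^{-1}\log_2(2\Delta)\rceil$ and $s_q=t+\nu+3\Delta q$ for $0\le q\le Q$, so that $s_Q=t+L$. Let $j_q$ be the number of splits up to slot $s_q$, and let $\omega_q=m_{s_q}/\Gamma$. By (13), $\omega_q\ge1$.

By (14), the $3\Delta$ steps from slot $s_q$ to slot $s_{q+1}$ contain at least three runs. Apply Step 2 with $k=\lfloor\omega_q\rfloor\ge\omega_q/2$, and apply (13) with level difference at least $2j_qR$. This gives
$$j_{q+1}\ge j_q+\frac{\omega_q}2,\qquad\omega_{q+1}\ge\omega_q+\frac{12aR\Delta}{\Gamma}\,j_q\ge\omega_q+2\kappa^2j_q.$$
Starting from $j_0\ge0$ and $\omega_0\ge1$, induction yields
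$$j_q\ge\frac{(1+\kappa)^q-(1-\kappa)^q}{4\kappa},\qquad\omega_q\ge\frac{(1+\kappa)^q+(1-\kappa)^q}2 .$$
Since $0<\kappa\le1$, we have $(1+\kappa)^Q\ge2^{\kappa Q}\ge2\Delta$. Hence $j_Q\ge(2\Delta-1)/4>(\Delta-1)/2$, which contradicts (14). □
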